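\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\supp}{supp}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\title{The Stochastically Stable Conventions of\\ the Recency Weighted Sampler}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Recency Weighted Sampler, players noisily best respond to $k$ observations from a history discounted by a factor $\beta$. Aurell and Karreskog showed that in two-player games its invariant distribution concentrates on the union of the minimal CURB blocks as mistakes vanish, and asked which blocks keep positive mass. We answer this for every finite game, any number of players, and all $k$ and $\beta$. The distribution converges at a linear rate, and the surviving blocks are the roots of the least-resistance trees of an explicit graph. With two players every minimal block survives. Selection then appears as $\beta\to1$, where we prove a radius--coradius theorem. For large $k$, a risk-dominated convention in a $2\times2$ game has weight $\exp(-\Theta(k/(1-\beta)))$. We also prove exponential concentration on approximate equilibria inside constant-sum blocks of any size.

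\medskip\noindent
\textbf{JEL:} C72, C73\\
\textbf{Keywords:} Stochastic stability, equilibrium selection, recency, sampling, minimal CURB blocks, risk dominance
\end{abstract}

\tableofcontents

\section{Introduction}

A person who faces an unfamiliar interaction, such as negotiating a lease, usually asks how a few others have handled it and mostly hears about recent cases. Her own choice then becomes a precedent. When several conventions are self-enforcing, a model of this process should say how much time society spends at each of them, and what play looks like while one is in force.

The Recency Weighted Sampler (RWS) of \citet{AK} is such a model. Each new player draws $k$ past plays, with weights that fall by a factor $\beta$ per period of age. She best responds to the sample, except that with probability $\eps$ she makes a mistake. Aurell and Karreskog consider two players with at most $m$ strategies each and assume $\beta>1-1/m$. Their Theorem~5 states that, as $\eps\to0$, the invariant distribution concentrates near the union of the minimal CURB blocks.\footnote{CURB stands for closed under rational behavior \citep{BW}. As in \citet{AK}, closure is only required under best replies to samples of size $k$; see Section~\ref{sec:blocks}.} It does not say whether the distribution converges, or which blocks keep positive mass. They pose the second question as an open problem and suggest a radius--coradius argument.

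We determine the limit. Since the RWS never entirely forgets, one mistake can fill a whole later sample. For fixed $\beta$, the order in $\eps$ of a transition therefore depends on how many \emph{different} strategies must be introduced by mistake. With two players one is always enough, so every minimal block is stochastically stable, however small its radius. Radii matter at a second stage: they control how the limiting weights behave as $\beta\to1$.

\subsection{Related Literature}

Selection by rare mistakes goes back to \citet{KMR} and \citet{Young}, who use the tree formula of \citet{FW}. \citet{Ellison} introduced the radius and coradius, and \citet{DST} study selection of $p$-best response sets under adaptive play. These results concern finite chains. So does the work of \citet{Hurkens} on learning minimal CURB sets, where it is observed that one mistake can be enough to move between such sets in a two-player game. The positivity of the weights in Theorem~\ref{thm:two} is the analogue of that observation for the RWS.

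For continuous state spaces, \citet{Newton} gives conditions under which the finite theory carries over. \citet{KMRV} and \citet{Chasparis} describe small-error limits of aspiration and reinforcement learning by a finite chain that records the outcome of one tremble. Our two-player formula has this form. With more players the one-tremble chain can be reducible, and we need the higher orders in $\eps$. We obtain them by combining the operator method of \citet{DF}, \citet{ITM} and \citet{Norman} with a perturbation identity of the kind in \citet{Schweitzer}.

\citet{Williams} studies selection under discounted stochastic fictitious play with payoff shocks, using large deviations as the discounting vanishes. \citet{OST} obtain selection from deterministic sampling dynamics when samples are small. We treat every fixed sample size, and compare the probabilities of rare transitions without computing them. The comparison adapts to Markov chains a power inequality for increasing events from reliability theory and percolation \citep{BEM,Grimmett}.

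On behavior inside a block, Theorem~6 of \citet{AK} gives exponential concentration in $2\times2$ games. They expect extensions to zero-sum and other games, by analogy with \citet{HS}. Our constant-sum result uses the link between regret and equilibrium \citep{FS} and a perturbed-leader argument in the style of \citet{KV}. \citet{LT} prove a regret bound for a related rule, which includes each past period in the sample with probability one half.

\subsection{Summary and Outline}

Section~\ref{sec:model} defines the process for $n$ players. Section~\ref{sec:results} begins with ergodicity for all $\beta\in(0,1)$. It then states the main result, Theorem~\ref{thm:limit}, which identifies the small-error limit. The remaining results concern two players: the limiting weights (Theorem~\ref{thm:two}), selection as $\beta\to1$ (Theorem~\ref{thm:select}), and play inside a block (Theorem~\ref{thm:zero}). Section~\ref{sec:concl} lists what remains open. The proofs are in the appendices and do not rely on the theorems of \citet{AK}.

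\section{The Recency Weighted Sampler}\label{sec:model}

There are $n\ge2$ player roles with finite strategy sets $S_i$ and payoffs $u_i$. Put $S=\prod_iS_i$ and $m=\max_i|S_i|$. A \emph{block} is a product $C=\prod_iC_i$ of nonempty sets $C_i\subset S_i$, and $\square(C)=\prod_i\Delta(C_i)$. We write $e_a$ for the point mass at a strategy $a$, and $e_s=(e_{s_i})_i$ for $s\in S$. The state space $\square(S)$ carries the metric
\[
d(x,y)=\tfrac12\sum_i\|x_i-y_i\|_1,
\]
and $W_1$ is the associated Wasserstein distance. The parameters are a sample size $k\ge1$, a recency parameter $\beta\in(0,1)$ and an error probability $\eps\in[0,1]$. Throughout, $h=1-\beta$.

\subsection{The Dynamics}

In state $x$, player $i$ draws $k$ observations from $x_j$ for each $j\ne i$. She then picks uniformly among her best replies to the product of the empirical distributions. Let $\rho_i(x)$ be the law of this choice, and let $\upsilon_i$ be uniform on $S_i$. Allowing for mistakes, her strategy has law
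\[
\rho_i^\eps(x)=(1-\eps)\rho_i(x)+\eps\upsilon_i .
\]
All draws are independent. If $s(t)$ is the profile played in state $p(t)$, then
\[
p(t+1)=\beta p(t)+he_{s(t)} .
\]
The transition operator is thus
\begin{equation}\label{eq:P}
P_\eps f(x)=\sum_{s\in S}\Big(\prod_i\rho_i^\eps(x)(s_i)\Big)f(\beta x+he_s).
\end{equation}
For $n=2$ this is exactly the process of \citet{AK}.

\subsection{Blocks and Resistances}\label{sec:blocks}

A block $C$ is $k$-CURB, or \emph{closed} for short, if for each $i$ all best replies to samples from $C_{-i}$ lie in $C_i$. A nonempty intersection of closed blocks is closed. Hence every block $B$ lies in a smallest closed block $\langle B\rangle$, its closure. Let $\M$ be the set of minimal closed blocks, which we call \emph{minimal blocks}. A minimal block that meets a closed block is contained in it. In particular, minimal blocks are pairwise disjoint.

\begin{definition}
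For a block $B$ and $C\in\M$, the \emph{resistance} $r(B,C)$ is the least total number of strategies that must be added to the sets $B_i$ so that the closure of the enlarged block contains $C$. A \emph{$C$-tree} is a spanning tree on $\M$ with all edges directed towards $C$. The \emph{potential} $\gamma(C)$ is the least total resistance of a $C$-tree.
\end{definition}

For distinct $B,C\in\M$,
\begin{equation}\label{eq:rbound}
1\le r(B,C)\le n-1 .
\end{equation}
For the upper bound, add one strategy of $C_i$ for each $i<n$. A best reply of player $n$ to these lies in $C_n$, so the closure meets $C$ and therefore contains it.

\subsection{Convention Formation in the Stag Hunt}

Suppose that hunting hare pays $1$, while hunting stag pays $G>1$ if everyone does so and $0$ otherwise. The minimal blocks are all-hare and all-stag. One hare in the record can make everyone else hunt hare, so the resistance from stag to hare is $1$. Stag is a best reply only if it appears in the records of all opponents, so the reverse resistance is $n-1$.

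The results below show that for $n\ge3$ only hare survives as $\eps\to0$, whatever $G$ is. For $n=2$ both conventions survive. If $k$ is large and we then let $\beta\to1$, the weight goes to stag when $G>2$ and to hare when $G<2$.

\section{Main Results}\label{sec:results}

\subsection{Ergodicity}

For $C\in\M$, let $H_C(x)$ be the probability that the process with $\eps=0$, started at $x$, has $s(t)\in C$ for all large $t$. We then say that it is \emph{absorbed} in $C$.

\begin{theorem}\label{thm:erg}
Fix a finite game, $k\ge1$, $\beta\in(0,1)$ and $\eps\in[0,1]$. There are $K<\infty$ and $\theta<1$ such that the following hold for all $x$ and $t$.
\begin{enumerate}
\item[(i)] If $\eps>0$, there is a unique invariant distribution $\mu_\eps$, and
\[
W_1\big(P_\eps^t(x,\cdot),\mu_\eps\big)\le K\theta^t .
\]
\item[(ii)] If $\eps=0$, each $\square(C)$ with $C\in\M$ carries a unique invariant distribution $\nu_C$. Moreover $\sum_{C}H_C=1$, and
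\[
W_1\Big(P_0^t(x,\cdot),\sum_{C\in\M}H_C(x)\nu_C\Big)\le K\theta^t .
\]
\end{enumerate}
\end{theorem}

Part (i) removes the restriction on $\beta$ from Theorem~3 of \citet{AK}. It also follows from the classical theory in \citet{Norman}. Part (ii) is the starting point for our analysis of small $\eps$. Both are proved in Appendix~\ref{app:basic}.

\subsection{The Limiting CURB Configuration}

\subsubsection{The Stochastically Stable Blocks}

For $\delta\in(0,1)$ let $N_\delta(C)=\{x:x_i(C_i)\ge1-\delta\text{ for all }i\}$.

\begin{theorem}\label{thm:limit}
Fix a finite $n$-player game, $k\ge1$ and $\beta\in(0,1)$. There is a probability vector $(w_C)_{C\in\M}$ such that, as $\eps\to0$,
\[
W_1\Big(\mu_\eps,\sum_{C\in\M}w_C\nu_C\Big)=O(\eps),
\qquad
\mu_\eps(N_\delta(C))=w_C+O(\eps)
\]
for all $C\in\M$ and $\delta\in(0,1)$. The weights satisfy
\[
w_C>0\quad\Longleftrightarrow\quad\gamma(C)=\min_{B\in\M}\gamma(B).
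\]
For each Lipschitz $f$, the integral $\mu_\eps(f)$ is a convergent power series in $\eps$ for small $\eps>0$.
\end{theorem}

In particular, the set of surviving blocks does not depend on $\beta$. The rate cannot be improved in general. If a strategy belongs to no minimal block, its mean weight is at least $\eps/m$ under $\mu_\eps$ and is zero in the limit.

From now on $n=2$. By \eqref{eq:rbound} all trees have the same resistance. Let $T_i$ be the operator \eqref{eq:P} in which player $i$ uses $\upsilon_i$ and her opponent makes no mistake, and put
\[
\Lambda_{BC}=\tfrac12\,\nu_B(T_1H_C+T_2H_C),\qquad B,C\in\M .
\]
This is the probability that a society settled in $B$ is absorbed in $C$ after one mistake by a randomly chosen player.

\begin{theorem}\label{thm:two}
In a two-player game, $w$ is the unique stationary distribution of the stochastic matrix $\Lambda$. Every minimal block $C$ is stochastically stable, and
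\[
w_C\ge\frac{\beta^k}{m}\exp\Big(-\frac{5k}{1-\beta}\Big).
\]
\end{theorem}

Theorems~\ref{thm:limit} and~\ref{thm:two} are proved in Appendix~\ref{app:limit}.

\subsubsection{Selection Among Minimal CURB Blocks}

Fix a closed block $C$ that does not contain all minimal blocks. Its \emph{radius} is the pair $R=(R_1,R_2)$ defined as follows. The number $R_i$ is the largest element of $\{1,\dots,k\}$ such that all best replies of player $i$ lie in $C_i$ whenever fewer than $R_i$ of her observations lie outside $C_{-i}$.

\begin{definition}\label{def:corad}
Let $B,B'$ be closed blocks and $\ell\in\{1,\dots,k\}^2$. We say that $B'$ \emph{invades $B$ at level $\ell$} if some closed block $E\supset B\cup B'$ has the following property. For $i=1,2$, if all observations of player $i$ lie in $E_{-i}$ and at least $\ell_i$ of them lie in $B'_{-i}$, then all her best replies lie in $B'_i$. The \emph{cost} of the invasion is
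\[
c(\ell)=\min\Big\{\max\Big(\frac{\ell_1}{R_1},\frac{\ell_2}{R_2}\Big),\ \max\Big(\frac{\ell_2}{R_1},\frac{\ell_1}{R_2}\Big)\Big\}.
\]
For a minimal block $B\not\subset C$, consider the least total cost of a chain of closed blocks $B=B^0,B^1,\dots,B^J\subset C$, each of which invades its predecessor. The \emph{relative coradius} $\kappa$ of $C$ is the maximum of this cost over such $B$.
\end{definition}

Chains exist, since $C$ invades every closed block at level $(k,k)$. When the radius and all levels are the same for both players, $\kappa<1$ says that the levels along each cheapest chain sum to less than the radius. This is the counterpart of the condition of \citet{Ellison}.

\begin{theorem}\label{thm:select}
Suppose that $\kappa<1$, and let $R_*=\min(R_1,R_2)$. There is a constant $K$, depending only on $m$, such that for all $\beta\in(0,1)$ and all minimal blocks $B\not\subset C$,
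\[
w_B\le K\exp\Big\{-(1-\kappa)R_*\Big(\frac{R_*^2}{e^4k^2(1-\beta)}-1\Big)\Big\}.
\]
In particular, the total weight of the minimal blocks in $C$ tends to $1$ as $\beta\to1$.
\end{theorem}

\begin{corollary}\label{cor:risk}
\begin{enumerate}
\item[(i)] If $R_1+R_2>k+1$, then $\kappa<1$.
\item[(ii)] Let $\alpha_1,\alpha_2\ge0$ and $\sigma=1-\alpha_1-\alpha_2>0$. Suppose that all best replies of player $i$ to $y$ lie in $C_i$ whenever $y(C_{-i})>\alpha_i$. If $k\ge2/\sigma$ and $1-\beta\le\sigma^2/110$, then every minimal block $B\not\subset C$ satisfies
\[
\frac1m\exp\Big(-\frac{6k}{1-\beta}\Big)\le w_B\le K\exp\Big(-\frac{\sigma^4k}{220(1-\beta)}\Big).
\]
\item[(iii)] Let $C$ be one of two strict equilibria of a $2\times2$ game in which no sample leaves a player indifferent. As $\beta\to1$, the weight $w_C$ tends to $1$, $\frac12$ or $0$ according as $R_1+R_2$ is greater than, equal to or less than $k+1$.
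\end{enumerate}
\end{corollary}

Part (ii) covers the strictly risk-dominant equilibrium of any $2\times2$ coordination game, symmetric or not. It also shows that the exponent $k/(1-\beta)$ in Theorem~\ref{thm:two} has the right order.

Theorem~\ref{thm:select} applies beyond part (i). Take the symmetric game with payoff rows $(9,0,0)$, $(0,1,27)$ and $(-1,-1,-1)$. The first strict equilibrium has $R_i=\lceil k/4\rceil$. It invades the second at level $\ell_i=\lfloor k/10\rfloor+1$, so it is selected for all large $k$. The proofs are in Appendix~\ref{app:select}.

\subsubsection{Behavior Inside Minimal CURB Blocks}

Theorem~\ref{thm:limit} reduces the study of play inside $C$ to the study of $\nu_C$. Potential games, and supermodular games with linearly ordered strategies, need no further work if best replies to pure strategies are unique. The subgame on a closed block then has a pure equilibrium, which is a strict equilibrium of the whole game. So every $\nu_C$ is a point mass.

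For constant-sum blocks we use the Nash gap in the whole game,
\[
\Gamma(x)=\sum_{i=1}^2\Big(\max_{a\in S_i}u_i(a,x_{-i})-u_i(x_i,x_{-i})\Big).
\]

\begin{theorem}\label{thm:zero}
Let payoffs lie in $[0,1]$. Suppose either that $u_1+u_2$ is constant on $C\in\M$, $\eps=0$ and $\mu=\nu_C$, or that $u_1+u_2$ is constant on $S$, $\eps>0$ and $\mu=\mu_\eps$. Then for all $k\ge1$, $\beta\in(0,1)$ and $\eta>0$,
\[
\mu\Big(\Gamma\ge2\eps+5\sqrt{m/k}+6(1-\beta)\sqrt{mk}+\eta\Big)\le\exp\Big(-\frac{\eta^2}{1-\beta}\Big).
\]
\end{theorem}

For $\eps=0$ and $k$ of order $1/(1-\beta)$, the expected gap is $O(\sqrt{m(1-\beta)})$. The process is unchanged if $u_i$ is multiplied by a positive number or shifted by a function of the opponent's strategy. The theorem may therefore be applied after such transformations.

In $2\times2$ blocks the mass concentrates at one point. Appendix~C of \citet{AK} outlines a bound of order $(1-\beta)/\eta^2$ for such blocks inside larger games. Together with Theorem~\ref{thm:limit}, the next result makes this bound exponential.

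\begin{proposition}\label{prop:22}
Let $C\in\M$ be a $2\times2$ block whose subgame has no pure equilibrium. There are $x^*\in\square(C)$ and $c>0$, independent of $\beta$ and $\eta>0$, such that
\[
\nu_C\big(x:d(x,x^*)\ge\eta\big)\le\exp\Big(1-\frac{c\eta^2}{1-\beta}\Big).
\]
\end{proposition}

Both results are proved in Appendix~\ref{app:inside}.

\begin{remark}
In larger zero-sum games the small-error limit need not concentrate at one point, even when the equilibrium is unique and completely mixed. Let $k$ be odd and $0<\tau<1/k$. Take the block-diagonal payoff matrix with two copies of
$\left(\begin{smallmatrix}\tau+1&\tau-1\\ \tau-1&\tau+1\end{smallmatrix}\right)$.
Uniform play is an equilibrium, and it is the only one because the matrix is invertible. Against a sample from one copy, each player can earn a positive payoff within that copy and earns zero outside it. Both copies are thus minimal blocks. By symmetry each has weight $\frac12$ for every $\beta$.
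\end{remark}

\section{Conclusions and Outlook}\label{sec:concl}

The invariant distribution of the RWS has a small-error limit in every finite game, and a finite computation finds the blocks that survive. With two players, rare mistakes eliminate no minimal block. Weak recency bias then selects among the blocks when the relative coradius of one of them is below one.

Three questions are not settled here. First, beyond $2\times2$ games our criterion for selection as $\beta\to1$ is only sufficient, and we do not compute the exact exponential rates of the weights. Second, we let $\eps\to0$ before $\beta\to1$. The constants in Theorem~\ref{thm:limit} depend on $\beta$, and we make no claim about selection in the opposite order. Third, we have not described play inside blocks with an interior evolutionarily stable strategy, the remaining class suggested by \citet{AK}.

\appendix

\section{Basic Properties of the Process}\label{app:basic}

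Let $\mathcal L$ be the Banach space of Lipschitz functions on $\square(S)$, with norm $\|f\|=\|f\|_\infty+\Lip f$.

\subsection{Lipschitz Estimates}

\begin{lemma}\label{lem:lip}
Let $K_0=nk/h$. For all $\eps\in[0,1]$, $t\ge0$, $f\in\mathcal L$ and $C\in\M$,
\[
\Lip(P_\eps^tf)\le\beta^t\Lip f+2K_0\|f\|_\infty,\qquad\Lip H_C\le K_0 .
\]
\end{lemma}

\begin{proof}
Run the process from $x$ and from $y$. Couple corresponding observations maximally, and use the same randomness for mistakes and ties. If all plays before time $t$ agree, the states are at distance $\beta^td(x,y)$. The plays at time $t$ then differ with probability at most $nk\beta^td(x,y)$. So the plays ever differ with probability at most $K_0d(x,y)$. Both bounds follow.
\end{proof}

\subsection{Absorption}

The support $\supp x=\prod_i\supp x_i$ of a state is a block. Write $\langle x\rangle$ for its closure. If $x\in\square(C)$ with $C\in\M$, then $\langle x\rangle=C$.

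\begin{lemma}\label{lem:abs}
Let $\eps=0$ and $p(0)=x$.
\begin{enumerate}
\item[(a)] All plays lie in $\langle x\rangle$, and $\supp p(nm)=\langle x\rangle$ with positive probability.
\item[(b)] For $C\in\M$, we have $H_C(x)>0$ if and only if $C\subset\langle x\rangle$.
\item[(c)] $\sum_{C\in\M}H_C(x)=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Play stays in $\langle x\rangle$ because this block is closed. The support never shrinks, since $\beta>0$. Whenever it is not closed, it grows in the next period with positive probability. It can grow at most $nm$ times.

(b) If $H_C(x)>0$, then $C$ meets $\langle x\rangle$ and so lies in it. Conversely, let $C\subset\langle x\rangle$. By (a), with positive probability the process reaches a state $y$ with $\alpha=\min_iy_i(C_i)>0$. From there, all future observations lie in $C$ with probability at least
\[
\prod_{t\ge0}\big(1-(1-\alpha)\beta^t\big)^{n(n-1)k}>0 .
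\]

(c) The function $H=\sum_CH_C$ is continuous and positive, so it is bounded away from zero. By L\'evy's zero--one law, $H(p(t))$ converges almost surely to the indicator of absorption in some minimal block. That indicator is therefore $1$ almost surely.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:erg}}

Write $P=P_\eps$.

\medskip\noindent\textit{Step 1. Convergence on an invariant set.}
If $\eps>0$, let $Y=\square(S)$ and let $s^*$ be any profile. If $\eps=0$, let $Y=\square(C)$ with $C\in\M$, and let $s^*$ consist of best replies to a fixed profile in $C$. Put $T=nm$. From every $x\in Y$ and for every $t$, there is positive probability that $s^*$ is played in all of the periods $T,\dots,T+t-1$. For $\eps=0$ this follows from Lemma~\ref{lem:abs}(a).

Let $f\in\mathcal L$. The numbers $\max_YP^tf$ decrease to a limit $f^+$, and $\min_YP^tf$ increase to a limit $f^-$. By Lemma~\ref{lem:lip} and the Arzel\`a--Ascoli theorem, a subsequence of $P^tf$ converges uniformly to a continuous $g$. Then $\max_YP^tg=f^+$ for all $t\ge0$.

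Hence $g=f^+$ at each of the finitely many states reachable in $T+t$ steps from a maximizer of $P^{T+t}g$ on $Y$. One of these states is within $n\beta^t$ of $e_{s^*}$. Letting $t\to\infty$ gives $g(e_{s^*})=f^+$. In the same way $g(e_{s^*})=f^-$. So $P^tf$ converges uniformly on $Y$ to a constant. This constant is a positive, normalized linear functional of $f|_Y$, and thus the integral of $f$ against a probability measure on $Y$. That measure is invariant, and the convergence shows that it is the only invariant one on $Y$. This defines $\mu_\eps$ and $\nu_C$.

\medskip\noindent\textit{Step 2. Convergence on the whole space.}
Put $\Pi f=\mu_\eps(f)$ if $\eps>0$, and
\begin{equation}\label{eq:Pi}
\Pi f=\sum_{C\in\M}\nu_C(f)H_C\qquad\text{if }\eps=0 .
\end{equation}
We claim that $P^tf\to\Pi f$ uniformly. Only the case $\eps=0$ remains. With $t'=\lfloor t/2\rfloor$ we have $P^tf(x)=\E_x[(P^{t-t'}f)(p(t'))]$. On absorption in $C$, the distance from $p(t')$ to $\square(C)$ tends to zero. The integrand then tends to $\nu_C(f)$, by Step~1 and Lemma~\ref{lem:lip}. Lemma~\ref{lem:abs}(c) gives pointwise convergence, and equicontinuity makes it uniform.

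\medskip\noindent\textit{Step 3. The geometric rate.}
The operator $\Pi$ is bounded on $\mathcal L$, and $P\Pi=\Pi P=\Pi^2=\Pi$. Both $P$ and $\Pi$ have norm one for $\|\cdot\|_\infty$, in which the unit ball of $\mathcal L$ is compact. Therefore
\[
a_t:=\sup_{\|f\|\le1}\|(P^t-\Pi)f\|_\infty\to0 .
\]
Apply Lemma~\ref{lem:lip} to $P^{2t}-\Pi=P^t(P^t-\Pi)$. In the operator norm of $\mathcal L$,
\[
\|P^{2t}-\Pi\|\le\beta^t\sup_j\|P^j-\Pi\|+(1+2K_0)a_t\to0 .
\]
Since $P^t-\Pi=(P-\Pi)^t$ for $t\ge1$, there are $K<\infty$ and $\theta<1$ with
\begin{equation}\label{eq:gap}
\|P^t-\Pi\|\le K\theta^t .
\end{equation}
Kantorovich--Rubinstein duality gives the bounds on $W_1$. \qed

\section{The Small-Error Limit}\label{app:limit}

\subsection{Reduction to a Finite Matrix}

Let $\Pi$ be given by \eqref{eq:Pi}. By \eqref{eq:gap}, the series $Z=\sum_{t\ge0}(P_0^t-\Pi)$ converges in operator norm, and $(I-P_0)Z=I-\Pi$. Expanding \eqref{eq:P} gives $P_\eps-P_0=L(\eps)=\sum_{j=1}^n\eps^jL_j$, where
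\begin{equation}\label{eq:L}
L_jf(x)=\sum_{|J|=j}\ \sum_{s\in S}\ \prod_{i\in J}\big(\upsilon_i-\rho_i(x)\big)(s_i)\prod_{i\notin J}\rho_i(x)(s_i)\ f(\beta x+he_s)
\end{equation}
and $J$ ranges over sets of players. The coefficients are polynomials in $x$, so each $L_j$ is bounded on $\mathcal L$.

Invariance of $\mu_\eps$ says that $\mu_\eps(I-P_0)=\mu_\eps L(\eps)$. Multiplying on the right by $Z$ gives $\mu_\eps(I-L(\eps)Z)=\mu_\eps\Pi$. Put $w_C(\eps)=\mu_\eps(H_C)$, which defines a probability vector. For small $\eps>0$,
\begin{equation}\label{eq:mu}
\mu_\eps=\sum_{B\in\M}w_B(\eps)\,\nu_B\big(I-L(\eps)Z\big)^{-1}.
\end{equation}
Since $P_0H_C=H_C$, we also have $\mu_\eps L(\eps)H_C=0$. Thus
\begin{equation}\label{eq:Q}
w(\eps)Q(\eps)=0,\qquad Q_{BC}(\eps):=\nu_B\big(I-L(\eps)Z\big)^{-1}L(\eps)H_C .
\end{equation}
The matrix $Q(\eps)$ is analytic near $0$. Its rows sum to zero, because $\sum_CH_C=1$ and $L(\eps)1=0$.

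\subsection{The Leading Coefficients}

The operators $Z$ and $L_j$ are signed, so we must rule out cancellation in $Q$. Call a pair $(B,C)$ of distinct minimal blocks \emph{direct} if
\[
r(B,M)+r(M,C)>r(B,C)\qquad\text{for all }M\in\M\setminus\{B,C\}.
\]

\begin{lemma}\label{lem:order}
For distinct $B,C\in\M$ there is a real number $a_{BC}$ such that
\[
Q_{BC}(\eps)=a_{BC}\,\eps^{r(B,C)}+O(\eps^{r(B,C)+1}).
\]
If $(B,C)$ is direct, then $a_{BC}>0$.
\end{lemma}

\begin{proof}
The coefficient of $\eps^j$ in $Q_{BC}$ is the absolutely convergent sum of the terms
\begin{equation}\label{eq:term}
\nu_BL_{j_1}(P_0^{t_1}-\Pi)L_{j_2}\cdots(P_0^{t_{l-1}}-\Pi)L_{j_l}H_C,
\end{equation}
over $j_1+\dots+j_l=j$ and $t_1,\dots,t_{l-1}\ge0$. Multiply out the brackets in one term. Each resulting product is a signed integral over paths of states, whose steps come from $P_0$, $\Pi$ or one of the operators \eqref{eq:L}. We follow $\phi(x)=r(\langle x\rangle,C)$ along a path of nonzero weight.
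\begin{itemize}
\item A $P_0$-step leaves $\langle x\rangle$, and hence $\phi$, unchanged.
\item A $\Pi$-step leads to $\square(M)$ for a minimal block $M\subset\langle x\rangle$, by Lemma~\ref{lem:abs}(b). It cannot lower $\phi$.
\item A step of \eqref{eq:L} with player set $J$ replaces $\langle x\rangle$ by the closure of the block obtained by adding the strategies $s_i$, $i\in J$. It lowers $\phi$ by at most $|J|$. If it lowers $\phi$ by exactly $|J|$, none of these strategies belongs to $\langle x\rangle$. Then $\rho_i(x)(s_i)=0$ for all $i\in J$, so the step has positive weight.
\end{itemize}
The path starts with $\phi=r(B,C)$. By Lemma~\ref{lem:abs}(b), it contributes only if it ends with $\phi=0$. All terms with $j<r(B,C)$ therefore vanish.

Now let $j=r(B,C)$. On a contributing path, each step of \eqref{eq:L} lowers $\phi$ by the full amount, and the other steps preserve $\phi$. Suppose that such a path has a $\Pi$-step. Let the first one lead to $\square(M)$, after steps of \eqref{eq:L} of total order $j'$. The form of \eqref{eq:term} gives $0<j'<j$. We have $r(M,C)=j-j'$, so $M\ne B,C$. We also have $r(B,M)\le j'$. Hence $(B,C)$ is not direct.

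For a direct pair, all products containing $\Pi$ thus vanish, and every term \eqref{eq:term} is nonnegative. Among the terms is $\nu_BL_1^jH_C$. To see that it is positive, choose $j$ strategies that attain $r(B,C)$ and introduce them one at a time. By minimality, each lies outside the current closure when it is introduced. From every $x\in\square(B)$ this gives a path of positive weight that ends where $H_C>0$.
\end{proof}

\begin{lemma}\label{lem:tree}
Every edge of a least-resistance tree with a given root is direct.
\end{lemma}

\begin{proof}
Suppose that the tree contains $B\to C$ and that $r(B,M)+r(M,C)\le r(B,C)$ for some $M\ne B,C$. If the path from $M$ to the root avoids $B$, replace $B\to C$ by $B\to M$. This gives a tree and saves at least $r(M,C)\ge1$.

Otherwise $M$ is not the root, and the path from $C$ to the root avoids both $B$ and $M$. Replace the edges leaving $B$ and $M$ by $B\to M$ and $M\to C$. This gives a tree and saves at least the resistance of the old edge leaving $M$. Both cases contradict minimality.
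\end{proof}

\subsection{Proof of Theorem~\ref{thm:limit}}

We use the directed matrix-tree theorem \citep{Tutte} in the following form. Let $Q$ be a real square matrix with zero row sums, and let
\[
\tau_C=\sum_{C\text{-trees}}\ \prod_{B\to B'}Q_{BB'} .
\]
Then $\tau_C$ is the minor of $-Q$ obtained by deleting row and column $C$, and $\tau Q=0$. These are polynomial identities and need no sign conditions.

Apply this to $Q(\eps)$. Lemmas~\ref{lem:order} and~\ref{lem:tree} give
\[
\tau_C(\eps)=b_C\,\eps^{\gamma(C)}+O(\eps^{\gamma(C)+1}),\qquad b_C>0 .
\]
For small $\eps>0$ the left kernel of $Q(\eps)$ is therefore one-dimensional. By \eqref{eq:Q},
\[
w_C(\eps)=\frac{\tau_C(\eps)}{\sum_B\tau_B(\eps)} .
\]
After cancelling $\eps^{\min\gamma}$, the right side is analytic at $0$. Its value $w_C$ there is positive exactly when $C$ minimizes $\gamma$.

By \eqref{eq:mu}, $\mu_\eps$ extends analytically to $\eps=0$ in the dual of $\mathcal L$, with value $\sum_Cw_C\nu_C$. This gives the power series and the bound on $W_1$.

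Finally, $N_\delta(C)$ is a closed neighborhood of $\square(C)$. It misses $\square(B)$ for every other $B\in\M$, because $B_i\cap C_i=\emptyset$ for some $i$. Its indicator thus lies between two Lipschitz functions that equal $1$ on $\square(C)$ and $0$ on these other faces. Hence $\mu_\eps(N_\delta(C))=w_C+O(\eps)$. \qed

\subsection{Proof of Theorem~\ref{thm:two}}

For two players $L_1=T_1+T_2-2P_0$. Also $\nu_B(H_C)$ is $1$ if $B=C$ and $0$ otherwise. Thus $Q(\eps)=2\eps(\Lambda-I)+O(\eps^2)$, and \eqref{eq:Q} gives $w\Lambda=w$. It suffices to prove the stated lower bound for every entry of $\Lambda$. Uniqueness then follows, and so does the bound on $w_C=\sum_Bw_B\Lambda_{BC}$.

Start from any state. A mistake by player $i$ at time $0$ lies in $C_i$ with probability at least $1/m$. At time $1$, her opponent then samples only from $C_i$ with probability at least $h^k$, and in that case plays in $C_{-i}$. At time $2$ the two records give $C$ weights at least $\beta h$ and $h$. Both samples then lie in $C$ with probability at least $(\beta h^2)^k$. If play lies in $C$ at times $2,\dots,t+1$, both weights are at least $1-\beta^t$ at time $t+2$. Hence
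\[
\Lambda_{BC}\ge\frac{\beta^kh^{3k}}m\prod_{t\ge1}(1-\beta^t)^{2k}.
\]
Using $1-\beta^j\ge jh\beta^j$, we find
\[
-\sum_{t\ge1}\log(1-\beta^t)=\sum_{j\ge1}\frac{\beta^j}{j(1-\beta^j)}\le\frac{\pi^2}{6h}.
\]
Since $\log(1/h)\le1/(eh)$ and $3/e+\pi^2/3<5$, the bound follows. \qed

\section{Selection as the Recency Bias Vanishes}\label{app:select}

\subsection{Threshold Processes}

Let $F_j(z)=\Pp(\mathrm{Bin}(k,z)\ge j)$, which is nondecreasing in $z$. For $\ell\in\{1,\dots,k\}^2$, the \emph{threshold process} on $[0,1]^2$ is
\[
U(t+1)=\beta U(t)+h\xi(t).
\]
Given the past, $\xi_1(t)$ and $\xi_2(t)$ are independent Bernoulli variables, and $\xi_i(t)$ has mean $F_{\ell_i}(U_{-i}(t))$. Denote the transition operator by $A_\ell$. Generating $\xi$ from common uniform variables shows that $A_\ell$ maps coordinatewise nondecreasing functions to such functions.

This is the error-free RWS of a coordination game on $\{0,1\}^2$, in which player $i$ is indifferent when the share of $1$ is $(\ell_i-\frac12)/k$. By Theorem~\ref{thm:erg}, it is absorbed in $(0,0)$ or $(1,1)$. Let $g_\ell(z)$ be the probability of the latter from $z$, and set
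\[
q_\ell=\max\{g_\ell(h,0),g_\ell(0,h)\}.
\]
Lemma~\ref{lem:abs}(b) gives $q_\ell>0$. Exchanging the players shows that $q_{(\ell_1,\ell_2)}=q_{(\ell_2,\ell_1)}$.

\subsection{A Power Inequality}

\begin{lemma}\label{lem:power}
If $\omega\ge1$ and $R_i\ge\omega\ell_i$ for $i=1,2$, then $g_R\le g_\ell^{\,\omega}$. Consequently, $q_\ell\ge q_R^{\,c(\ell)}$ whenever $c(\ell)\le1$.
\end{lemma}

\begin{proof}
Fix $z\in(0,1)$ and let $b_j=\Pp(\mathrm{Bin}(k,z)=j)$. The ratios $b_{j+1}/b_j$ decrease in $j$. So $F_j/b_j=\sum_{l\ge0}b_{j+l}/b_j$ is nonincreasing, and so is $F_{j+1}/F_j=1-b_j/F_j$. As $F_0=1$, the number $F_j^{1/j}$ is the geometric mean of the first $j$ of these last ratios, and is also nonincreasing. With continuity at the endpoints, this gives
\begin{equation}\label{eq:tails}
F_{R_i}\le F_{\ell_i}^{\,R_i/\ell_i}\le F_{\ell_i}^{\,\omega}\qquad\text{on }[0,1].
\end{equation}

Next let $a\ge b\ge0$, $v\in[0,1]$ and $0\le v'\le v^\omega$. Then
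\begin{equation}\label{eq:twopoint}
v'a^\omega+(1-v')b^\omega\le b^\omega+(va)^\omega-(vb)^\omega\le\big(va+(1-v)b\big)^\omega .
\end{equation}
The second inequality holds by convexity of $x\mapsto x^\omega$: its increment over an interval of length $v(a-b)$ does not decrease when the left endpoint moves from $vb$ to $b$.

Let $f\ge0$ be nondecreasing. Apply \eqref{eq:tails} and \eqref{eq:twopoint} to $f(\beta z+h\xi)$, averaging first over $\xi_2$ and then over $\xi_1$. This gives $A_R(f^\omega)\le(A_\ell f)^\omega$. Since $A_\ell f$ is again nonnegative and nondecreasing, induction yields
\[
A_R^t(f^\omega)\le(A_\ell^tf)^\omega .
\]
Take $f(z)=z_1$ and let $t\to\infty$ to obtain $g_R\le g_\ell^{\,\omega}$. For the last assertion take $\omega=1/c(\ell)$, after exchanging $\ell_1$ and $\ell_2$ if necessary.
\end{proof}

\subsection{The Escape Probability}

\begin{lemma}\label{lem:escape}
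If $R_*\ge2$, then $q_R\le\exp\big(R_*-R_*^3/(e^4k^2h)\big)$.
\end{lemma}

\begin{proof}
Write $j=R_*$, $X=U_1+U_2$ and $x_0=j^2/(e^4k^2)$. If $X\le x_0$, then
\begin{align*}
F_{R_1}(U_2)+F_{R_2}(U_1)&\le\binom kj(U_1^j+U_2^j)\le\Big(\frac{ek}j\Big)^jx_0^{j-1}X\\
&=\Big(\frac{ek}j\Big)^{2-j}e^{-2(j-1)}X\le e^{-j}X .
\end{align*}
In that case
\[
\E\big[e^{jX(t+1)/h}\mid U(t)\big]\le e^{jX(t)/h}\exp\big(-jX(t)+(e^j-1)e^{-j}X(t)\big)\le e^{jX(t)/h}.
\]
So $e^{jX/h}$, stopped when $X$ first exceeds $x_0$, is a supermartingale. If $X(0)=h$, the probability of ever exceeding $x_0$ is at most $e^{j-jx_0/h}$. Absorption in $(1,1)$ requires this event.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:select}}

The letters $M,M'$ denote minimal blocks. There are at most $m^2$ of them.

\medskip\noindent\textit{Step 1. Leaving $C$.}
Let $M\subset C$, start in $\square(M)$, and let one player make a mistake. The outside weights $V_i=p_i(S_i\setminus C_i)$ then satisfy $V\le(h,0)$ or $V\le(0,h)$. In each later period the players act independently given the past, and player $i$ plays outside $C_i$ with probability at most $F_{R_i}(V_{-i})$. We can therefore couple with the threshold process for $R$ so that $V\le U$ and player $i$ plays in $C_i$ whenever $\xi_i=0$. If $U$ is absorbed in $(0,0)$, the RWS is absorbed in a minimal block that meets $C$, and so lies in $C$. Hence
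\begin{equation}\label{eq:out}
\sum_{M'\not\subset C}\Lambda_{MM'}\le q_R\qquad\text{for }M\subset C .
\end{equation}

\medskip\noindent\textit{Step 2. One invasion.}
Let $B'$ invade $B$ at level $\ell$, with $E$ as in Definition~\ref{def:corad} and $c(\ell)\le1$. Start in $\square(M)$ with $M\subset B$. A mistake by player $i$ lies in $B'_i$ with probability at least $1/m$. In that case the state stays in $\square(E)$ forever, and each player $j$ plays in $B'_j$ with probability at least $F_{\ell_j}(p_{-j}(B'_{-j}))$. Couple with the threshold process for $\ell$, started at $(h,0)$ if $i=1$ and at $(0,h)$ if $i=2$, so that player $j$ plays in $B'_j$ whenever $\xi_j=1$. This gives $\sum_{M'\subset B'}\Lambda_{MM'}\ge q_\ell/(2m)$. By Lemma~\ref{lem:power}, some $M'\subset B'$ satisfies
\begin{equation}\label{eq:in}
\Lambda_{MM'}\ge\frac{q_R^{\,c(\ell)}}{2m^3}.
\end{equation}

\medskip\noindent\textit{Step 3. Balancing the flows.}
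Let $B\not\subset C$ be minimal, and take a cheapest chain $B=B^0,\dots,B^J\subset C$. Its cost is at most $\kappa<1$. It repeats no block, so $J\le4^m$. Starting with $M^0=B$, choose $M^l\subset B^l$ successively by \eqref{eq:in}. Let $j$ be the first index with $M^j\subset C$. Stationarity gives $w_{M'}\ge w_M\Lambda_{MM'}$ for all $M,M'$. Therefore
\[
w_{M^{j-1}}\Lambda_{M^{j-1}M^j}\ge w_B(2m^3)^{-J}q_R^{\,\kappa}.
\]
The left side is at most the stationary flow into $\{M:M\subset C\}$. This equals the flow out of that set, which is at most $q_R$ by \eqref{eq:out}. Hence
\[
w_B\le(2m^3)^{4^m}q_R^{\,1-\kappa}.
\]
An invasion of cost below $1$ is possible only if $R_*\ge2$. Lemma~\ref{lem:escape} thus applies and completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:risk}}

(i) Taking $E=S$, we see that $C$ invades every closed block at level $\ell_i=k+1-R_i$. The second expression in $c(\ell)$ gives
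\[
1-\kappa\ge\frac{R_1+R_2-k-1}{\max(R_1,R_2)}>0 .
\]

(ii) Here $R_i\ge k(1-\alpha_i)\ge\sigma k$. The last display gives $1-\kappa\ge\sigma-1/k\ge\sigma/2$. As $2e^4<110$, we have $R_*^2/(e^4k^2h)-1\ge\sigma^2/(2e^4h)$. Theorem~\ref{thm:select} now gives the upper bound. The lower bound follows from Theorem~\ref{thm:two}, since $\beta\ge\frac12\ge e^{-1/h}$.

(iii) The other strict equilibrium has radius $(k+1-R_1,k+1-R_2)$. If $R_1+R_2\ne k+1$, part (i) applies to one of the two equilibria. If $R_1+R_2=k+1$, the other radius is $(R_2,R_1)$. Both off-diagonal entries of $\Lambda$ then equal $\frac14(g_R(h,0)+g_R(0,h))$, so $w_C=\frac12$ for every $\beta$. \qed

\section{Concentration Inside a Block}\label{app:inside}

We use Hoeffding's lemma: if $X\in[0,1]$, then $\E e^{\theta(X-\E X)}\le e^{\theta^2/8}$ for all real $\theta$.

\subsection{A One-Step Regret Bound}

Fix a player, and write $u(a,y)$ for her payoff, extended bilinearly. Let $\rho(y)$ be the law of her sampled best reply when the opponent's record is $y$. Let $D$ be the empirical distribution of $k$ draws from $y$, and define
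\[
\Phi(y)=\E\max_au(a,D),\qquad\Psi(y)=2\sum_j\sqrt{y_j},\qquad\lambda=k^{-1/2}+h\sqrt{2k}.
\]
Then $\Phi(y)\ge\max_au(a,y)$ and $0\le\Psi(y)\le2\sqrt m$.

\begin{lemma}\label{lem:regret}
Let payoffs lie in $[0,1]$ and put $\Theta=\Phi-\lambda\Psi$. For every $y$ and every strategy $b$ of the opponent,
\[
\Theta(\beta y+he_b)\le\beta\Theta(y)+h\,u(\rho(y),b)+\tfrac h2\sqrt{m/k}.
\]
\end{lemma}

\begin{proof}
Put $y'=\beta y+he_b$. Draw a sample from $y$. Mark each observation independently with probability $h$, and replace the marked ones by $b$. The result is a sample from $y'$. Let $D'$ be its empirical distribution, $a$ a uniformly chosen best reply to $D'$, and $N$ the number of marks. Then
\begin{align*}
\Phi(y')-\Phi(y)&\le\E\,u(a,D'-D)=\E\Big[\frac Nk\,u(a,e_b-y)\Big]\\
&=h\,\E\Big[\frac{D'_b}{y'_b}\,u(a,e_b-y)\Big].
\end{align*}
The first equality holds because, given the marks, the new sample and $a$, the replaced observations have law $y$. The second holds because, given the new sample and $a$, each observation equal to $b$ is marked with probability $h/y'_b$.

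We have $|u(a,e_b-y)|\le1$ and $\E|D'_b/y'_b-1|\le(ky'_b)^{-1/2}$. Multiply by $\beta$ and use $\beta(e_b-y)=e_b-y'$ to get
\[
\beta\Phi(y')-\beta\Phi(y)\le h\,u(\rho(y'),e_b-y')+h(ky'_b)^{-1/2}.
\]
Moreover,
\[
\Phi(y')-u(\rho(y'),y')=\E\,u(a,D'-y')\le\tfrac12\E\|D'-y'\|_1\le\tfrac12\sqrt{m/k}.
\]
Adding $h$ times this inequality to the previous one gives
\begin{equation}\label{eq:leader}
\Phi(y')-\beta\Phi(y)\le h\,u(\rho(y'),b)+\tfrac h2\sqrt{m/k}+h(ky'_b)^{-1/2}.
\end{equation}

By the Cauchy--Schwarz inequality, the squared total variation distance between $y^{\otimes k}$ and $(y')^{\otimes k}$ is at most
\[
1-\Big(\sum_j\sqrt{y_jy'_j}\Big)^{2k}\le k\sum_j\Big(\sqrt{y_j}-\sqrt{y'_j}\Big)^2\le k\Big(h^2+\frac{h^2}{y'_b}\Big)\le\frac{2kh^2}{y'_b}.
\]
Here $h^2$ bounds the sum over $j\ne b$, and $h^2/y'_b$ bounds the term $j=b$. So $u(\rho(y'),b)\le u(\rho(y),b)+h\sqrt{2k/y'_b}$. After this substitution in \eqref{eq:leader}, the terms containing $y'_b$ add up to $\lambda h/\sqrt{y'_b}$. The lemma follows because
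\[
\Psi(y')-\beta\Psi(y)\ge\Psi(y')-\sqrt\beta\,\Psi(y)=2\Big(\sqrt{y'_b}-\sqrt{y'_b-h}\Big)\ge\frac h{\sqrt{y'_b}}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:zero}}

Let $\bar u$ be the constant value of $u_1+u_2$, and start the process with law $\mu$. Put $V(x)=\Theta_1(x_2)+\Theta_2(x_1)-\bar u$, where $\Theta_i$ is the function of Lemma~\ref{lem:regret} for player $i$. Then $V\le2$, and along the process $\Gamma\le V+4\lambda\sqrt m$. Define
\[
\zeta_t=\sum_{i=1}^2u_i\big(\rho_i^\eps(p(t)),s_{-i}(t)\big)-\bar u .
\]
Replacing $\rho_i$ by $\rho_i^\eps$ changes a payoff by at most $\eps$. Lemma~\ref{lem:regret} therefore gives
\[
V(p(t+1))\le\beta V(p(t))+h\big(\zeta_t+2\eps+\sqrt{m/k}\big).
\]
Iterating, with $Y_T=\sum_{t<T}h\beta^{T-1-t}\zeta_t$,
\[
\Gamma(p(T))\le2\beta^T+2\eps+5\sqrt{m/k}+4\sqrt2\,h\sqrt{mk}+Y_T .
\]
Given the past, the two payoffs in $\zeta_t$ are independent, lie in $[0,1]$, and have means that sum to $\bar u$. Since $\sum_{j\ge0}h^2\beta^{2j}\le h$, Hoeffding's lemma gives $\E e^{\theta Y_T}\le e^{\theta^2h/4}$. Taking $\theta=2\eta/h$ yields $\Pp(Y_T\ge\eta)\le e^{-\eta^2/h}$. Choose $T$ with $2\beta^T\le(6-4\sqrt2)h\sqrt{mk}$. The theorem follows, since $p(T)$ has law $\mu$. \qed

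\subsection{Proof of Proposition~\ref{prop:22}}

A $2\times2$ game without a pure equilibrium has a strict best-reply cycle. Label the strategies $0$ and $1$ so that player~1 wants to match and player~2 to mismatch. Identify a state with the weights $(x_1,x_2)\in[0,1]^2$ of strategy $1$. The players choose $1$ with probabilities $a(x_2)$ and $b(x_1)$. Each of $a$ and $1-b$ is an average of one or two of $F_1,\dots,F_k$. So these are polynomials that fix $0$ and $1$ and have positive derivative on $(0,1)$. The equations $x_1^*=a(x_2^*)$ and $x_2^*=b(x_1^*)$ thus have a unique solution, which is interior.

We use a version of the Lyapunov function in Appendix~C of \citet{AK}:
\[
V(x)=\int_{x_1^*}^{x_1}\big(x_2^*-b(z)\big)\,dz+\int_{x_2^*}^{x_2}\big(a(z)-x_1^*\big)\,dz .
\]
It is convex and lies between positive multiples of $d(x,x^*)^2$. Also $|\nabla V|^2\le KV$ for some $K$. The gradient $\nabla V(x)$ is orthogonal to $(a(x_2),b(x_1))-x^*$. By convexity,
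\[
\nabla V(x)\cdot\big((a(x_2),b(x_1))-x\big)=-\nabla V(x)\cdot(x-x^*)\le-V(x).
\]
Taylor's formula and Hoeffding's lemma now give, for $\theta>0$ and a possibly larger $K$ independent of $\beta$ and $\theta$,
\[
P_0e^{\theta V/h}\le\exp\big(\theta V/h-\theta V+K\theta^2V+K\theta h\big).
\]
For $\theta=1/(2K)$ the right side is $e^{h/2}(e^{\theta V/h})^{1-h/2}$. Put $X=\nu_C(e^{\theta V/h})$. Invariance and Jensen's inequality give $X\le e^{h/2}X^{1-h/2}$, so $X\le e$. Markov's inequality completes the proof. \qed

\end{document}
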